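# On the dimension-free evaluation complexity of separable systems of nonlinear equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

A derivative-free algorithm is presented for systems $g(x)=0$ in which each equation involves at most $s$ variables. The sparsity pattern and a Euclidean Lipschitz constant $M$ are assumed known. On any ball of radius $\sigma\ge\|g(x)\|/M$ about $x$, the algorithm minimizes $\|g\|$ globally to within $\eta M\sigma$. Its expected number of evaluations of $g$ is $(s/\eta)^{O(s)}$, whatever the numbers of variables and equations. Under an error bound with a known constant, restarting gives global R-linear convergence at a dimension-free cost in evaluations, without differentiability or monotonicity. If each variable occurs in at most $\Delta$ equations, the exponent of $1/\eta$ drops to $s+2$, and this exponent is optimal for $s\ge4$ and $\Delta\ge24$. For band and mesh patterns with a zero in the ball, the optimal exponent for reaching the residual $\eta M\sigma$ is $s$, and the arithmetic cost is linear in the dimension. For other patterns only evaluations are bounded.

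**Keywords:** Separable nonlinear equations, derivative-free methods, global convergence, evaluation complexity, lower bounds

**Mathematics Subject Classification:** 65H10, 65Y20, 90C56, 90C26

## 1. Introduction

We study the system
$$g(x)=0,\qquad g=(g_1,\dots,g_N):\mathbb R^n\to\mathbb R^N,\tag{1}$$
where $g$ is *separable*: each $g_i$ depends only on the variables in a known nonempty set $S_i$ with $|S_i|\le s$. This is closely related to the partial separability of Griewank and Toint [8]. We call the family $(S_i)$ the *pattern* and put $I_j=\{i:j\in S_i\}$. One *evaluation* returns the whole vector $g(x)$ exactly.

Sparse difference schemes [5] and sparse secant updates [4, 17] use the pattern to approximate the Jacobian cheaply. Spectral residual methods [11] and their accelerations [2] avoid storing a Jacobian. Mohammad, Awwal, Abubakar and Musa [12] proposed a diagonal quasi-Newton method for square separable systems and gave a global R-linear convergence analysis. Besides smoothness, the analysis uses
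$$m\|x-y\|\le\|g(x)-g(y)\|\le M\|x-y\|\quad\text{for all }x,y,\tag{2}$$
and the hypothesis that a positive diagonal matrix nearly reproduces the Jacobian along every search direction. That hypothesis already fails for $g(x)=-x$, and separability plays no part in their proof. They conclude by asking for approximations that make better use of the structure.

Other global guarantees rest on smoothness or grow with the dimension. For a uniformly nondegenerate Jacobian with Lipschitz constant $L$, Nesterov's Gauss–Newton scheme [14] spends $O(L\|g(x_0)\|/m^2)$ linearizations in its global phase. Yudin and Gasnikov [19] recently proved this optimal among Gauss–Newton-type methods. For general Lipschitz functions, global minimization needs a number of evaluations exponential in $n$ [13]. Separable structure has been exploited in derivative-free local optimization [16] and in additive Bayesian optimization [10]. To our knowledge, no bound independent of $n$ was known for the global solution of (1) from separability and Lipschitz continuity, even under (2).

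In this paper we prove such a bound. Let $g$ be $M$-Lipschitz. Given $x$, a radius $\sigma\ge\|g(x)\|/M$ and $\eta\in(0,\frac12]$, we seek $x^+$ such that
$$\|x^+-x\|\le\sigma,\qquad \|g(x^+)\|\le\min_{\|y-x\|\le\sigma}\|g(y)\|+\eta M\sigma .\tag{3}$$
A smaller ball about $x$ cannot contain a zero. The table lists our bounds on the number of evaluations. The constants depend only on $s$ and on the parameters in the first column. The lower bounds hold for randomized methods.

| Pattern | Upper bound | Lower bound |
|---|---|---|
| arbitrary | $O(\eta^{-3s-4}\ln^{s+1}\frac1\eta)$ in expectation | $\Omega(\eta^{-s-2})$ for $s\ge4$ |
| $\max_j\lvert I_j\rvert\le\Delta$ | $O(\eta^{-s-2}\ln\frac1\eta)$, deterministic | $\Omega(\eta^{-s-2})$ for $s\ge4$, $\Delta\ge24$ |
| mesh of dimension $d$ and width $\omega$, $\max_j\lvert I_j\rvert\le\Delta$ | $O(\eta^{-s}\ln\frac1\eta)$, deterministic | $\Omega(\eta^{-s})$ |

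In the last row the ball is assumed to contain a zero, the step may have length up to $6\sigma$, and the arithmetic cost is $O(n)$. Restarting gives global R-linear convergence under an error bound with a known constant. In particular, for square systems (2) alone suffices.

The difficulty is that a good step may have components on about $\log n$ different scales, and a variable may occur in any number of equations. We show that a dimension-free number of scales per variable is enough, and that these scales can be found from function values.

The remainder of the paper has four parts. Section 2 gives two lemmas and the algorithm, Section 3 the convergence results, Section 4 the lower bounds, and Section 5 the conclusions. We write $\|\cdot\|$ for the Euclidean norm, $u_A$ for the restriction of $u$ to an index set $A$, and $\circ$ for the componentwise product. Absolute values of vectors and inequalities between vectors are componentwise. The letter $C$ denotes absolute constants.

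## 2. Preliminaries and Algorithm

The following is assumed throughout.

**Assumption 1.** The pattern is known, and $\|g(x)-g(y)\|\le M\|x-y\|$ on $\mathbb R^n$ for a known $M>0$.

Put $G(z)=g(x+\sigma z)/(M\sigma)$ and $r=G(0)$. Then $G$ is $1$-Lipschitz, has the same pattern as $g$, and $\|r\|\le1$. Problem (3) asks for $z$ with $\|z\|\le1$ and $\|G(z)\|\le\|G(w)\|+\eta$, where $w$ minimizes $\|G\|$ on the unit ball.

The first lemma allows us to discard the components of $w$ that are large compared with the residuals they affect. Its proof selects a layer of small mass, in the spirit of the hole-filling technique of elliptic theory [18].

**Lemma 2.1** *Let $0<\theta<1$ and let $R\ge\theta^{-2}$ be an integer. Suppose that $0\le\rho^0\le\dots\le\rho^R$ in $\mathbb R^n$ and $b^0,\dots,b^{R-1}\in\mathbb R^N$ satisfy*
$$\rho^{k+1}_j\ge\theta^{-1}\|b^k_{I_j}\|\quad\text{for all }j\text{ and }k<R.$$
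*For every $w$ with $\|w\|\le1$ there are an index $k<R$, a vector $u$ with $|u|\le\rho^k$ and $|u|\le|w|$, and a set $I$ of equations such that*
$$\|b^k_I\|\le\theta,\qquad \|G(u)_{I^c}\|\le\|G(w)\|+\theta .$$

**Proof** The sets $A_k=\{j:|w_j|>\rho^k_j\}$ decrease with $k$. The $R$ layers $A_k\setminus A_{k+1}$ are disjoint, so $\|w_{A_k\setminus A_{k+1}}\|\le\theta$ for some $k<R$.

Let $u$ equal $w$ outside $A_k$ and zero on $A_k$. Let $v$ equal $w$ on $A_{k+1}$ and zero elsewhere. With $I=\bigcup_{j\in A_{k+1}}I_j$,
$$\|b^k_I\|^2\le\sum_{j\in A_{k+1}}\|b^k_{I_j}\|^2\le\theta^2\sum_{j\in A_{k+1}}w_j^2\le\theta^2 .$$
An equation $i\notin I$ involves no variable of $A_{k+1}$, so $G_i(u)=G_i(u+v)$. Finally, $\|u+v-w\|\le\theta$ gives $\|G(u+v)\|\le\|G(w)\|+\theta$. ∎

For an integer $\ell\ge1$, define the set of *labels*
$$\Gamma=\{0\}\cup\{\pm(1-\theta)^l:0\le l\le\ell\},\qquad q=|\Gamma|=2\ell+3 .$$

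**Lemma 2.2** *Suppose that $|u|\le\rho$, $\|u\|\le1$ and $(1-\theta)^\ell\|\rho\|\le\theta$. Then some $\hat u=\rho\circ\hat\gamma$ with $\hat\gamma\in\Gamma^n$ satisfies $|\hat u|\le|u|$ and $\|u-\hat u\|\le2\theta$.*

**Proof** Round each $u_j$ toward zero in the set $\rho_j\Gamma$. The error is at most $\theta|u_j|+(1-\theta)^\ell\rho_j$. ∎

The algorithm keeps a table $t_i:\Gamma^{S_i}\to\mathbb R$ for each equation. At stage $k$, to *sample at* $\gamma\in\Gamma^n$ means to evaluate $G(\rho^k\circ\gamma)$ and, for every $i$, to write its $i$th component into the entry $t_i(\gamma_{S_i})$. We put $t(\gamma)=(t_i(\gamma_{S_i}))_{i\le N}$.

---

**Algorithm 1:** Global residual minimization with growing boxes

**Input:** $\eta\in(0,\frac12]$. Set $\theta=\eta/5$ and $R=\lceil\theta^{-2}\rceil$. Let $\ell$ be the least positive integer with $\theta\ell\ge sR\ln(2\ell+3)$, and set $T=\lceil2sRq^s\ln q\rceil$. Set $k:=0$ and $\rho^0:=0$.

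**Step 1:** Fill all tables with zeros. Sample at $T$ independent uniform points of $\Gamma^n$.

**Step 2:** Choose $\gamma\in\Gamma^n$ minimizing $\|t(\gamma)\|$ subject to $\|\rho^k\circ\gamma\|\le1$, and let $\mu$ be the minimum. Sample at $\gamma$. If $\|G(\rho^k\circ\gamma)\|^2>\mu^2+\theta^2$, repeat Step 2. Otherwise set $z^k=\rho^k\circ\gamma$.

**Step 3:** Let $b^k_i$ be the largest absolute value in table $t_i$, and set
$$\rho^{k+1}_j=\max\{\rho^k_j,\ \theta^{-1}\|b^k_{I_j}\|\}.\tag{4}$$

**Step 4:** Set $k:=k+1$. If $k<R$, go to Step 1. Otherwise return the one of $z^0,\dots,z^{R-1}$ with the smallest residual norm.

---

**Remark 2.3** Unseen entries count as zero, so Step 2 minimizes a lower model of the residual norm, as in Piyavskii's method [15]. The points of Step 1 may lie outside the unit ball.

**Remark 2.4** Step 2 is a finite search that can take time exponential in $n$. For general patterns, (3) is NP-hard for some fixed $\eta$. Indeed, take a 3-SAT formula with five occurrences of each variable. For each clause let $g_i(x)$ be the minimum of $1$ and the numbers $(1-\lambda)_+$, where $\lambda=\pm x_j$ runs over its literals. Take $x=0$, $M=\sqrt5$ and $\sigma=\sqrt n$. If the formula is satisfiable, the signs of $x^+$ violate at most a fraction $3\eta^2$ of the clauses. For small $\eta$, finding such an assignment is NP-hard [6].

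## 3. Convergence Results

We first bound the size of the boxes and of the tables, with no reference to $n$ or $N$.

**Lemma 3.1** *At stage $k$, let $W_k$ be the sum of the squares of the true values of all entries of all tables. Then*
$$W_k\le q^s(1+\|\rho^k\|)^2,\qquad 1+\|\rho^k\|\le q^{sk}.$$

**Proof** Let $\gamma$ be uniform in $\Gamma^n$. Each entry of table $i$ is selected by $\gamma$ with probability at least $q^{-s}$. Hence
$$W_k\le q^s\,\mathbb E\|G(\rho^k\circ\gamma)\|^2\le q^s(1+\|\rho^k\|)^2 .$$
We have $\|b^k\|^2\le W_k$, and each equation lies in at most $s$ of the sets $I_j$. So (4) gives
$$1+\|\rho^{k+1}\|\le\big(1+\theta^{-1}\sqrt s\,q^{s/2}\big)(1+\|\rho^k\|).$$
The choice of $\ell$ implies $q\ge4s\theta^{-2}$, so the first factor is at most $q^{(s+1)/2}\le q^s$. The claim follows by induction. ∎

**Theorem 3.2** *Under Assumption 1, Algorithm 1 always solves (3). For every pattern, its expected number of evaluations is at most*
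$$\eta^{-3s-4}\big(Cs\ln(s/\eta)\big)^{s+1}.$$
*With $T=0$ the algorithm is deterministic, still solves (3), and uses at most $\exp(Cs\eta^{-2}\ln(s/\eta))$ evaluations.*

**Proof** We begin with the count. Let $U$ be the part of $W_k$ that belongs to entries not yet written. In Step 2, the difference $\|G(\rho^k\circ\gamma)\|^2-\mu^2$ is exactly the amount by which $U$ decreases. Each repetition therefore lowers $U$ by more than $\theta^2$.

By Lemma 3.1 and $\theta^{-2}\le q^s$, we have $W_k\le\theta^2q^{2sR}$. Thus a stage has at most $q^{2sR}$ repetitions. After Step 1, conditionally on the earlier stages,
$$\mathbb E\,U\le(1-q^{-s})^TW_k\le q^{-2sR}W_k\le\theta^2 .$$
So the expected number of repetitions per stage is at most one. The expected total number of evaluations is at most $R(T+2)$. For $T=0$ the total is at most $R(1+q^{2sR})$. Both bounds follow from $R=O(\eta^{-2})$ and $q=O(s\eta^{-3}\ln(s/\eta))$.

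For correctness, apply Lemma 2.1 to a minimizer $w$ and to the sequences generated by the algorithm. This gives $k$, $u$ and $I$. By Lemma 3.1,
$$(1-\theta)^\ell\|\rho^k\|\le q^{-sR}q^{s(R-1)}\le\theta .$$
So Lemma 2.2 supplies $\hat u=\rho^k\circ\hat\gamma$, which is feasible in Step 2.

At the last minimization of stage $k$, each entry is either zero or its true value. Hence $|t_i(\hat\gamma_{S_i})|\le\min\{b^k_i,|G_i(\hat u)|\}$, and
$$\mu\le\|t(\hat\gamma)\|\le\|b^k_I\|+\|G(\hat u)_{I^c}\|\le\theta+(\|G(w)\|+\theta)+2\theta .$$
The acceptance test now gives $\|G(z^k)\|\le\mu+\theta\le\|G(w)\|+\eta$. ∎

When the sets $I_j$ are small, the tables can be filled more economically. The next lemma groups equations in a way similar to [5].

**Lemma 3.3** *Suppose that $|I_j|\le\Delta$ for all $j$. Given $\rho\ge0$ and $\theta\in(0,1)$, put $P=\lceil\sqrt{s\Delta}/\theta\rceil$ and $\Lambda=\lceil\log_2(1+\|\rho\|)\rceil$. With at most $s\Delta(\Lambda+1)(2P+1)^s$ evaluations one obtains functions $\tilde G_i(z_{S_i})$, each taking finitely many values, such that*
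$$\|\tilde G(z)-G(z)\|\le\theta(\|z\|+1)\quad\text{whenever }|z|\le\rho .\tag{5}$$

**Proof** Let $\bar\rho_i=\max_{j\in S_i}\rho_j$. Tabulate $G_i$ on the grids
$$2^{-l}\bar\rho_iP^{-1}\{-P,\dots,P\}^{S_i},\qquad 0\le l\le\Lambda .$$
Each equation shares variables with fewer than $s\Delta$ others. Greedy coloring therefore splits the equations into $s\Delta$ classes, each with pairwise disjoint sets $S_i$. All equations in a class are tabulated simultaneously, which gives the count.

Given $z$, take the largest $l\le\Lambda$ with $\max_{j\in S_i}|z_j|\le2^{-l}\bar\rho_i$. Let $\tilde G_i(z)$ be the value at a nearest point of the $l$th grid. The error is at most $\theta2^{-l}\bar\rho_i/(2\sqrt\Delta)$. If $l<\Lambda$, then $2^{-l}\bar\rho_i<2\|z_{S_i}\|$. If $l=\Lambda$, then $2^{-l}\bar\rho_i\le\|\rho_{S_i}\|/(1+\|\rho\|)$. Thus
$$|\tilde G_i(z)-G_i(z)|\le\frac{\theta}{\sqrt\Delta}\Big(\|z_{S_i}\|+\frac{\|\rho_{S_i}\|}{1+\|\rho\|}\Big).$$
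Since $\sum_i\|v_{S_i}\|^2\le\Delta\|v\|^2$ for every $v$, the triangle inequality gives (5). ∎

**Theorem 3.4** *Suppose that Assumption 1 holds and $|I_j|\le\Delta$ for all $j$. Then (3) can be solved deterministically with at most*
$$s\Delta\,\big(C\sqrt{s\Delta}\big)^s\,\eta^{-s-2}\ln(s\Delta/\eta)$$
*evaluations.*

**Proof** Put $\theta=\eta/6$, $R=\lceil\theta^{-2}\rceil$ and $\rho^0=0$. Generate $\rho^1,\dots,\rho^R$ by (4), using
$$b^k_i=|r_i|+\|\rho^k_{S_i}\|.$$
This needs only $r$. Since $\|b^k\|\le\sqrt\Delta(1+\|\rho^k\|)$, we get $1+\|\rho^R\|\le(1+\sqrt{s\Delta}/\theta)^R$. Apply Lemma 3.3 with $\rho=\rho^R$. Then $\Lambda=O(\eta^{-2}\ln(s\Delta/\eta))$, which gives the count.

Return a minimizer $z$ of $\|\tilde G\|$ subject to $|z|\le\rho^R$ and $\|z\|\le1$. The vector $u$ of Lemma 2.1 is feasible for this problem. It satisfies $|G_i(u)|\le b^k_i$ for all $i$, so $\|G(u)\|\le\|G(w)\|+2\theta$. Two applications of (5) give $\|G(z)\|\le\|G(u)\|+4\theta\le\|G(w)\|+\eta$. ∎

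A pattern is a *mesh of dimension $d$ and width $\omega\ge1$* if the variables are indexed by the points of a box in $\mathbb Z^d$ and each $S_i$ has diameter at most $\omega$ in the maximum norm. Band systems are the case $d=1$. The next proof uses the shifting technique of [1, 9]. Arithmetic is counted in the real-number model and excludes the evaluations themselves.

**Theorem 3.5** *Suppose that Assumption 1 holds, the pattern is a mesh, $|I_j|\le\Delta$ for all $j$, and $g$ has a zero within distance $\sigma$ of $x$. Then a deterministic method finds $x^+$ with $\|x^+-x\|\le6\sigma$ and $\|g(x^+)\|\le\eta M\sigma$ using $O(\eta^{-s}\ln\frac1\eta)$ evaluations, where the constant depends only on $d,\omega,\Delta$. It needs $O(n)$ operations and storage, with a constant that also depends on $\eta$. For $d=1$ this last dependence is polynomial in $1/\eta$.*

**Proof** Put $\theta=\eta/9$ and $K=\lceil4d\omega\Delta/\theta^2\rceil$. Let $J_j$ be the set of equations whose variables all lie within maximum-norm distance $K$ of $j$, and put $\rho_j=\theta^{-1}\|r_{J_j}\|$. Then $\|\rho\|\le\theta^{-1}(2K+1)^{d/2}$. Hence Lemma 3.3 applies with $\Lambda=O(\ln\frac1\eta)$, which gives the evaluation count. Take $\ell=\lceil\theta^{-1}\ln((1+\|\rho\|)/\theta)\rceil$, so that $(1-\theta)^\ell\|\rho\|\le\theta$.

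For $c=0,\dots,K-1$, tile $\mathbb Z^d$ by cubes of side $K$, one of which has a corner at $(c,\dots,c)$. Call an equation *cut* if its variables meet two cubes. Each equation is cut for at most $d\omega$ values of $c$. Define
$$\Psi_c(z)=\sum_{i\text{ not cut}}\tilde G_i(z)^2+2\sum_{i\text{ cut}}\big(r_i^2+\|z_{S_i}\|^2\big)+\theta^2\|z\|^2 .$$
The method returns a minimizer of $\Psi_c(z)$ over all $c$ and all $z\in\rho\circ\Gamma^n$.

The cut equations contribute only a diagonal quadratic, so $\Psi_c$ is a sum of independent terms, one for each cube. Exhaustive search in each cube takes $O(n)$ operations in total. For $d=1$, dynamic programming over $\omega$ consecutive labels replaces exhaustive search and costs $O(nKq^{\omega+1})$ operations and values of the $\tilde G_i$.

Since $G_i(z)^2\le2(r_i^2+\|z_{S_i}\|^2)$, inequality (5) and the Cauchy–Schwarz inequality give
$$\|G(z)\|\le\sqrt{2\Psi_c(z)}+\theta,\qquad\|z\|\le\sqrt{\Psi_c(z)}/\theta .\tag{6}$$
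It remains to find a candidate with $\Psi_c\le27\theta^2$.

Let $G(w)=0$ with $\|w\|\le1$. The average over $c$ of the cut term at $w$ is at most $2d\omega(1+\Delta)/K\le\theta^2$. Fix a $c$ for which it is at most $\theta^2$. For a cube $B$, let $\beta_B$ be the norm of $r$ on the equations lying inside $B$. Set $u_B=w_B$ if $\|w_B\|\le\beta_B/\theta$, and $u_B=0$ otherwise. Then $|u|\le\rho$ and $|u|\le|w|$.

On the equations that are not cut, $G(u)$ vanishes in the cubes of the first kind and equals $r$ in the others. Its norm on these equations is therefore at most $\theta$. Round $u$ to $\hat u$ by Lemma 2.2. By (5), the norm of $\tilde G(\hat u)$ on the same equations is at most $\theta+2\theta+2\theta$. Thus $\Psi_c(\hat u)\le25\theta^2+\theta^2+\theta^2$. By (6), the output satisfies $\|G(z)\|<9\theta$ and $\|z\|<6$. ∎

We now turn to R-linear convergence for (1).

**Assumption 2.** The solution set $X^*$ of (1) is nonempty, and for a known $m\in(0,M]$,
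$$m\operatorname{dist}(x,X^*)\le\|g(x)\|\quad\text{whenever }\|g(x)\|\le\|g(x_0)\|.$$
We put $\kappa=M/m$.

**Theorem 3.6** *Suppose that Assumptions 1 and 2 hold. While $g(x_k)\ne0$, obtain $x_{k+1}$ from $x_k$ by any applicable method of Theorems 3.2, 3.4 and 3.5, with $\sigma=\|g(x_k)\|/m$ and $\eta=1/(2\kappa)$. Then the iterates reach or converge to a solution $x^*$, and*
$$\|g(x_k)\|\le2^{-k}\|g(x_0)\|,\qquad\|x_k-x^*\|\le12\cdot2^{-k}\|g(x_0)\|/m .$$
*For $0<\varepsilon\le\frac12$, the residual norm is reduced by the factor $\varepsilon$ within*

*(a) $(2s\kappa)^{O(s)}\ln\frac1\varepsilon$ expected evaluations, for any pattern;*

*(b) $O(\kappa^{s+2}\ln(2\kappa)\ln\frac1\varepsilon)$ evaluations, for fixed $s$ and $\Delta$;*

*(c) $O(\kappa^{s}\ln(2\kappa)\ln\frac1\varepsilon)$ evaluations, for meshes with fixed $d,\omega,\Delta$. For fixed $\kappa$, this takes $O(n\ln\frac1\varepsilon)$ operations and $O(n)$ storage.*

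**Proof** By Assumption 2, the ball of radius $\sigma$ about $x_k$ contains a zero. Hence
$$\|g(x_{k+1})\|\le\eta M\sigma=\tfrac12\|g(x_k)\|,\qquad\|x_{k+1}-x_k\|\le6\|g(x_k)\|/m .$$
Summing the steps shows that the iterates converge and gives the bound on $\|x_k-x^*\|$. The limit is a zero by continuity. The counts follow by taking $\lceil\log_2\frac1\varepsilon\rceil$ iterations. ∎

**Remark 3.7** For $N=n$, condition (2) implies Assumption 2. The image of $g$ is then closed, and it is open by invariance of domain, so $g$ is onto. Thus Theorem 3.6 needs neither the differentiability nor the diagonal approximation hypothesis of [12].

Assumption 2 also permits false local minima. Take $g_i(x)=x_i+3\sin x_i+x_{i+1}/10$ with $x_{n+1}=0$. Since $|t+3\sin t|\ge|t|/3$, one may use $m=1/5$ and $M=4.1$. To obtain a local minimizer of $\|g\|$ that is not a zero, place $x_n$ at a positive local minimum of $t+3\sin t$ and solve the other equations backwards.

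## 4. Lower Bounds

A method in this section may be randomized and adaptive, and may evaluate at arbitrary real points. Its output counts as one of its evaluations. Each bound is proved for a probability distribution on problems, so it suffices to treat deterministic methods. The first construction nests the classical hidden well of [13].

**Theorem 4.1** *Fix a pattern in which some $S_i$ has $s$ elements. Let $\kappa\ge400$ and let $L\ge1$ be an integer. There is a distribution on systems with this pattern, satisfying Assumptions 1 and 2 with $M=1$ and $m=1/\kappa$ and having a zero in the unit ball, with the following property. A method using at most $L(\kappa/32)^s/12$ evaluations finds a point with $\|g(x)\|<\frac12(4/\kappa)^L$ with probability less than $\frac12$.*

**Proof** Put $h=4/\kappa$. In the ball of radius $\frac12-h$ about the origin of $\mathbb R^s$, choose a maximal set $c_1,\dots,c_K$ of points at mutual distances greater than $2h$. Comparing volumes gives $K\ge(8h)^{-s}=(\kappa/32)^s\ge12$.

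Choose $i_1,\dots,i_L$ independently and uniformly in $\{1,\dots,K\}$, and put $i_l=1$ for $l>L$. Let $o_l=\sum_{k=1}^lh^{k-1}c_{i_k}$, and let $B_l$ be the closed ball of radius $h^l$ about $o_l$, with $o_0=0$. Each $B_{l+1}$ lies in the concentric half of $B_l$. Define
$$\varphi(y)=\big(\|y\|-\tfrac12\big)_++\sum_{l\ge1}\min\Big\{\big(\|y-o_l\|-\tfrac12h^l\big)_+,\ \tfrac12h^l\Big\}.$$
The terms vary on shells with disjoint interiors, so $\varphi$ is $1$-Lipschitz. It vanishes at $y^*=\lim o_l$. On $B_{l-1}\setminus B_l$ we have $\varphi(y)\ge\frac12h^l\ge\frac h4\|y-y^*\|$. Outside $B_0$ we have $\varphi(y)\ge\frac13\|y-y^*\|$. Take $g_i(x)=\varphi(x_{S_i})$ and let the other components vanish. Both assumptions then hold.

The *depth* of a point $y$ is the largest $l\le L$ with $y\in B_l$, or $0$ if there is none. A point and its depth $l$ determine $i_1,\dots,i_l$ and $\varphi(y)$. Consequently, a run of $T$ evaluations is determined by the running maximum of the depths. There are at most $\binom{T+L}{L}$ such nondecreasing sequences.

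A successful run reaches depth $L$ and so determines $i_1,\dots,i_L$. For $T\le LK/12$, the probability of success is at most
$$\binom{T+L}{L}K^{-L}\le\Big(\frac{e(T+L)}{LK}\Big)^L\le(e/6)^L<\tfrac12. \qquad\text{∎}$$

Taking $L=1$ and $\kappa=1/\eta$ gives the bound $\Omega(\eta^{-s})$ in the table. For $\varepsilon\le1/\kappa$, take $x_0=0$ and $L=\lfloor\ln\frac1{4\varepsilon}/\ln\frac\kappa4\rfloor$. This shows that the evaluation count in Theorem 3.6(c) is optimal up to a factor $O(\ln^2\kappa)$.

We next show that the extra factor $\eta^{-2}$ in Theorem 3.4 is necessary. We use sparse parity constraints to hide information, as Bogdanov, Obata and Trevisan [3] did in property testing. The following lemma is Gallager's theorem [7] that regular codes with column weight $3$ and row weight $24$ can have linear minimum distance. Fewer than $24$ columns are deleted to reach the required length.

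**Lemma 4.2** *There is $\delta\in(0,\frac12)$ such that, for every sufficiently large $Q$, there is a list of $Q$ triples from a set of at most $Q/4$ elements with the following properties. Each element lies in at most $24$ triples. Any at most $\delta Q$ of the triples have incidence vectors that are linearly independent over $\mathbb F_2$.*

Assign a sign to each element. The products over the triples form a *codeword* in $\{\pm1\}^Q$. We use two consequences.

- If the signs are uniform and independent, then so are any at most $\delta Q$ entries of the codeword.
- By Hoeffding's inequality, a uniform word lies within Hamming distance $Q/16$ of some codeword with probability at most $2^{Q/4}e^{-2Q(7/16)^2}\le e^{-Q/5}$.

**Theorem 4.3** *For each $s\ge4$ there is $c_s>0$ such that the following holds for all sufficiently small $\eta$. There are a pattern with $|S_i|\le s$ and $|I_j|\le24$, constants $M$ and $\sigma$, and a distribution on $M$-Lipschitz systems with this pattern that have a zero within distance $\sigma$ of the origin. A method using at most $c_s\eta^{-s-2}$ evaluations finds a point with $\|g(x)\|\le\eta M\sigma$ with probability less than $\frac12$.*

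**Proof** The idea is to give each group of $s$ variables about $\eta^{-2}$ possible scales, with a hidden well at every scale. The solution uses one scale on one block of groups. This block cannot be recognized before a fixed fraction of its wells has been found.

*Construction.* Put $M=5$, $\sigma=2\sqrt s$ and $\theta=800\sqrt s\,\eta\le1/60$, so that $\eta M\sigma=\theta/80$. Let
$$H=\lfloor\theta^{-2}\rfloor,\qquad\mathcal T=\{H+1,\dots,2H\},\qquad a_t=\theta2^{-t/2}.$$
Let $\mathcal N$ be the set of multiples of $6$ in $[1/\theta,\,1.2/\theta]$, and put $K=|\mathcal N|^s\ge(60\theta)^{-s}$.

Take a complete binary tree of height $2H$. A node $v$ of height $t\in\mathcal T$ is called a *block*. Identify its $2^t$ leaves with the triples of Lemma 4.2 for $Q=2^t$. We use the following variables, most of which have a finite set of *letters*.

- For each node $v$, a variable $y_v$ with letters $0,a_0,\dots,a_{2H}$.
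- For each leaf $f$ and each $t\in\mathcal T$, a variable $c_{f,t}$ with letters $0$ and $\pm a_k$ for $k\in\mathcal T$.
- For each leaf $f$, a vector $\xi_f\in\mathbb R^s$. Its first coordinate $\xi_{f,1}$ has letters $0$ and $a_t(\nu+b)$ for $t\in\mathcal T$, $\nu\in\mathcal N$, $b=\pm1$.
- For each block $v$ of height $t$ and each element $\alpha$ of its ground set, a variable $p_{v,\alpha}$ with letters $0,\pm a_t$.

The *size* of a letter $\pm a_t$ or $a_t(\nu+b)$ is $a_t$. A letter of size $a$ is at distance at least $a/4$ from every other letter of the same variable.

Each equation in (i)–(iv) below is the Euclidean distance from the indicated tuple of variables to the indicated list.

(i) For the root variable, the list consists of $a_0$ alone.

(ii) For a node $v$ of height $t\ge1$ with children $v',v''$, the list for $(y_v,y_{v'},y_{v''})$ contains $(0,0,0)$ and $(a_k,a_{k+1},a_{k+1})$ for $1\le k<2H$. If $t\in\mathcal T$, it also contains $(a_0,a_1,a_1)$. If $t-1\in\mathcal T$, it also contains $(a_0,a_0,0)$ and $(a_0,0,a_0)$.

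(iii) For a leaf $f$ there are three kinds of links.

- The list for $(y_f,c_{f,2H})$ consists of $(0,0)$ and all $(a_t,\pm a_t)$ with $t\in\mathcal T$.
- The list for $(c_{f,t},c_{f,t+1})$, where $t,t+1\in\mathcal T$, consists of all pairs of equal letters.
- The list for $(c_{f,2H},\xi_{f,1})$ consists of $(0,0)$ and all $(ba_t,\,a_t(\nu+b))$.

(iv) For a leaf $f$ of a block $v$ of height $t$, with triple $\{\alpha,\alpha',\alpha''\}$, consider $(c_{f,t},p_{v,\alpha},p_{v,\alpha'},p_{v,\alpha''})$. Its list consists of $(e,0,0,0)$ for the letters $e\ne\pm a_t$, and of $a_t(\beta\beta'\beta'',\beta,\beta',\beta'')$ for all signs $\beta,\beta',\beta''$.

These equations are known to the method. The hidden data are a vector $\nu_{f,t}\in\mathcal N^s$ and a sign $b_{f,t}$ for each leaf $f$ and each $t\in\mathcal T$. They enter only through one further equation per leaf:

(v) $\min\big\{\theta|\xi_{f,1}|,\ \min_{t\in\mathcal T}\|\xi_f-a_t(\nu_{f,t}+b_{f,t}e_1)\|\big\}$, where $e_1$ is the first unit vector.

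Each equation is $1$-Lipschitz and involves at most $s$ variables. Each variable occurs in at most $24$ equations. Hence $g$ is $5$-Lipschitz.

The *word* of a block of height $t$ is $(b_{f,t})$, with $f$ running over its leaves. Choose $t^*\in\mathcal T$ uniformly, and then a block $v^*$ of that height uniformly. Let the word of $v^*$ be the codeword of uniform random signs $\beta_\alpha$. All other signs $b_{f,t}$ and all vectors $\nu_{f,t}$ are uniform and independent.

*A zero in the ball.* Put $y=a_0$ on the path from the root to $v^*$, and $y=a_k$ at distance $k$ below $v^*$. For the leaves $f$ of $v^*$, put $c_{f,t}=b_{f,t^*}a_{t^*}$ for all $t$, and $\xi_f=a_{t^*}(\nu_{f,t^*}+b_{f,t^*}e_1)$. Put $p_{v^*,\alpha}=\beta_\alpha a_{t^*}$, and set all other variables to zero. Every equation vanishes. The squared norm of this point is at most
$$(2H+1)\theta^2+H\theta^2+s(1.2+\theta)^2+\theta^2\le4s=\sigma^2 .$$

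*What an evaluation reveals.* Say that $\xi\in\mathbb R^s$ *tests* $(t,\nu)\in\mathcal T\times\mathcal N^s$ if $\|\xi-a_t\nu\|<3a_t$. These balls are pairwise disjoint. At the same level their centers are at least $6a_t$ apart. At levels $t<t'$ the first coordinates of their centers differ by at least $0.15a_t/\theta\ge9a_t$.

An evaluation *finds* $(f,t)$ if $\xi_f$ tests $(t,\nu_{f,t})$. If it does not, then $D=\|\xi_f-a_t\nu_{f,t}\|\ge3a_t$, and
$$\|\xi_f-a_t(\nu_{f,t}+b_{f,t}e_1)\|\ge D-a_t\ge1.2a_t+\theta D\ge\theta|\xi_{f,1}| .$$
So the answer is determined by the evaluation point and the data of the pairs that it finds.

*A small residual requires many finds.* Say that a variable *reads* a letter of size $a$ if its value is at distance less than $a/8$ from that letter. It reads at most one letter. The separation of the letters gives the following rule.

> Suppose that a variable reads a letter of size $a$, and that an equation of type (ii)–(iv) containing it has value less than $a/20$. Then a nearest listed tuple has that letter in that position, and all letters of size at least $a/2$ in this tuple are read by their variables.

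Let $\|g(x)\|\le\theta/80$. The root reads $a_0$. Applying the rule repeatedly to (ii), we reach a block $v$, of some height $t$, both of whose children read $a_1$. Call a leaf $f$ of $v$ *spoiled* in either of two cases:

- an equation (ii) on the path to $f$, at distance $k\ge1$ below $v$, has value at least $a_k/20$;
- one of the equations (iii) or (v) of $f$, or its equation (iv) at level $t$, has value at least $a_t/20$.

An equation $g_i$ spoils at most $400\cdot2^tg_i(x)^2/\theta^2$ leaves, because $2^{t-k}=2^ta_k^2/\theta^2$. Hence at most $2^t/16$ leaves are spoiled.

Let $f$ be unspoiled. By the rule, $y_f$ reads $a_t$. For one sign $b$, all the $c_{f,k}$ read $ba_t$, and $\xi_{f,1}$ reads some $a_t(\nu+b)$. The three variables $p_{v,\alpha}$ of $f$ read nonzero letters whose signs have product $b$.

Since $\theta|\xi_{f,1}|>a_t/20$, equation (v) places $\xi_f$ within $a_t/20$ of some $a_k(\nu_{f,k}+b_{f,k}e_1)$. The first coordinate of this point is a letter within $a_t/4$ of $a_t(\nu+b)$, so the two letters coincide. Thus $k=t$, $b=b_{f,t}$, and $x$ finds $(f,t)$.

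It follows that the word of $v$ is within distance $2^t/16$ of a codeword. The probability that some block other than $v^*$ has this property is at most $2^{2H+1}\exp(-2^H/5)$, which is less than $\frac14$ for small $\eta$. Outside this event, success forces $v=v^*$. It therefore implies the event $E$ that more than $\delta2^{t^*}$ of the pairs $(f,t^*)$ of $v^*$ have been found.

*Finding is slow.* Consider the null experiment in which the word of $v^*$ is also uniform. Reveal each sign $b_{f,t}$ only when $(f,t)$ is first found. Which pairs an evaluation finds is decided before their signs are revealed. Until $E$ occurs, the revealed signs have the same law in both experiments, by Lemma 4.2. So $E$ has the same probability in both.

In the null experiment the run is independent of $v^*$. Let $T$ be the number of evaluations allowed, and let $m_{f,t}$ count those in which $\xi_f$ tests a pair at level $t$. Then $\sum_tm_{f,t}\le T$ for each $f$.

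Until $(f,t)$ is found, $\nu_{f,t}$ is conditionally uniform on the untested positions. Each of the first $\lfloor K/2\rfloor$ tests therefore succeeds with conditional probability at most $2/K$. By Markov's inequality, more tests than this are made with probability at most $2\,\mathbb Em_{f,t}/K$. Hence $(f,t)$ is found with probability at most $4\,\mathbb Em_{f,t}/K$.

Averaging over $v^*$, the expected fraction of its pairs that are found is at most $4T/(KH)$. Thus $\Pr(E)\le4T/(\delta KH)\le\frac14$ whenever $T\le\delta KH/16$, and the probability of success is less than $\frac12$. Since $KH\ge(60\theta)^{-s}\lfloor\theta^{-2}\rfloor$ and $\theta=800\sqrt s\,\eta$, the theorem follows. ∎

## 5. Conclusions

For Lipschitz systems with a known pattern, separability alone makes the evaluation cost of problem (3) independent of the dimension. With an error bound it yields global R-linear convergence, and on band and mesh patterns it does so with linear work and storage. The exponent of $1/\eta$ is exactly $s$ for approximating a zero on meshes. It is exactly $s+2$ for general patterns with bounded occurrences, when $s\ge4$ and $\Delta\ge24$.

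These are complexity results. The constants are large, and no numerical performance is claimed. Three questions remain open here.

1. For unrestricted patterns and $s\ge4$, the optimal randomized exponent is only shown to lie between $s+2$ and $3s+4$. Our deterministic dimension-free bound for such patterns is exponential in $\eta^{-2}$.
2. The systems of Section 4 are not injective, and Theorem 4.3 concerns problem (3) rather than Assumption 2. Better dependence on $\kappa$ may therefore be possible under (2), and in Theorem 3.6(b).
3. We do not know whether square systems satisfying (2), with fixed $s$, $\Delta$ and $\kappa$, can be solved with polynomial arithmetic work on every pattern.
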